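# The Convergence Rate of the Lagged Diffusivity Fixed Point Method on Noisy Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Mulet bounded the linear convergence rate of the lagged diffusivity iteration for Total Variation denoising by an eigenvalue $\Lambda<1$. They observed that the rate levels off as the smoothing parameter $\beta$ tends to $0$ and deteriorates as the grid grows, and they left its dependence on the parameters open. We study $K=\Lambda/(1-\Lambda)$, essentially the asymptotic number of iterations per unit decrease of the logarithm of the error, for data containing Gaussian white noise. On a cubic grid of side at least 4 with $N$ pixels, and for small $\beta$, we prove that the expectation of $K$ has exact order $N\log(1+\beta^{-1/3}/N)$. The constants depend only on the dimension, the noise level, the regularization weight in pixel units and a bound for the clean image. We also prove tail bounds that do not involve $\beta$. In the limit $\beta\to0$, with probability as close to 1 as desired, the gap $1-\Lambda$ has exact order $1/N$ for signals, and order between $1/(N^2\log N)$ and $1/N$ for images. All results concern the asymptotic rate of the discrete iteration.

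## 1. Introduction

The Total Variation (TV) model of Rudin, Osher and Fatemi [15] is often solved by the lagged diffusivity iteration of Vogel and Oman [18]. One replaces $|\nabla u|$ by $\sqrt{|\nabla u|^2+\beta}$ and freezes the diffusion coefficient at the previous iterate. The scheme is also known as multiplicative half-quadratic minimization, Kačanov's method and iteratively reweighted least squares (IRLS).

Chan and Mulet [3, Theorem 6.1] showed that the energy converges linearly with rate at most
$$\Lambda=1-\lambda_{\min}\big(C(u^*)^{-1}F''(u^*)\big)<1,$$
and the iterates with rate at most $\sqrt\Lambda$. Here $F$ is the functional, $u^*$ its minimizer and $C(u)$ the frozen operator. Their theorem gives no estimate of $1-\Lambda$. Their experiments on noisy signals suggested that this gap has a positive limit as $\beta\to0$, and that the limit shrinks as the grid grows. They asked how it depends on the image, the regularization weight $\alpha$ and the noise level $\sigma$.

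Further analyses of the rate were given by Dobson and Vogel [6], Nikolova and Ng [13], and Allain, Idier and Goussard [1]. These are deterministic. Comparing the extreme eigenvalues of $C$ and $F''$, for instance, guarantees a gap of order $\beta^{1/2}$. For power laws with exponent $p>1$, Heid and Süli [9], refining [5], obtained an asymptotic rate independent of the regularization, but it degenerates at the TV exponent $p=1$. For IRLS, linear rates that survive vanishing smoothing are known in sparse and low-rank recovery under null space conditions [4], [11], [10], which are not part of the denoising model. Finally, nonsmooth convex problems are generically nondegenerate [8], and nondegeneracy yields local linear convergence of splitting methods [12]. Genericity alone, however, does not bound the rate. We know of no earlier estimate of the distribution of $\Lambda$ for noisy data.

Put $K=\Lambda/(1-\Lambda)$, and let the data be a fixed image plus Gaussian white noise on a cubic grid of $N$ pixels, with unit spacing and side at least 4. Let $\beta\le\alpha^2$ and $\tau=(\alpha^2/\beta)^{1/3}$. Our results are the following, with constants depending only on the dimension, on $\sigma/\alpha$ and on a bound for the clean image divided by $\alpha$.

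1. We find the exact order of the mean, jointly in $N$ and $\beta$, for isotropic TV in every dimension (Theorem 6.2):
$$\mathbb E K\asymp N\log(1+\tau/N).$$
So $\mathbb EK$ grows like $\beta^{-1/3}$ until it reaches order $N$, and only logarithmically afterwards.
2. We bound $\mathbb P(K>t)$, for $t\ge4$, independently of $\beta$. The bound is $O(N/t)$ for signals, which is optimal, and $O(N^2\log(Nt)/t)$ in higher dimensions. This is a quantitative form of the first observation of [3].
3. We prove that $\mathbb P(K\ge ct)\ge N/(N+c't)$ for $1\le t\le\tau$. Hence, for fixed $\alpha$ and $\sigma$, the slowdown on large grids occurs with high probability for every bounded image.
4. The upper bound in item 1 holds for any sum of smoothed Euclidean norms, with explicit constants that do not involve the clean image (Theorem 4.2).

The point of view is that of smoothed analysis [16]. Our basic estimate resembles Wegner's bound on the density of states of a random operator [19], and the probabilistic tools are Stein's identity [17] and its second order version [2]. What brings them into play is that the contribution of a pixel to $K$ is a derivative, with respect to the data, of the logarithm of its diffusivity.

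Section 2 sets up the problem and section 3 relates $K$ to the iteration. Section 4 bounds the mean of $K$, and section 5 gives the bounds independent of $\beta$. Section 6 contains the lower bound and the main theorem. Section 7 compares the results with the experiments of [3].

## 2. Total Variation denoising and a generalized problem

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $X[v]=v^TXv$. Let $A_1,\dots,A_m$ be $N\times q$ matrices with $A=[A_1\dots A_m]\ne0$. For $\alpha,\beta>0$ and $z\in\mathbb R^N$, let $u^*$ be the minimizer of
$$F(u)=\alpha\sum_{i=1}^m|A_i^Tu|_\beta+\frac12|u-z|^2,\qquad |g|_\beta=\sqrt{|g|^2+\beta}. \tag{2.1}$$
The lagged diffusivity iteration is
$$u_{k+1}=T(u_k)=C(u_k)^{-1}z,\qquad C(u)=I+\alpha\sum_i\frac{A_iA_i^T}{|A_i^Tu|_\beta}. \tag{2.2}$$
It converges to $u^*$ from every $u_0$ [3, Lemmas 4.3 and 5.1]. The proof there is written for $q=2$ but does not use this.

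All probabilities refer to the following model.

**HYPOTHESIS 2.1.** *The data are $z=\bar u+\sigma\xi$, where $\bar u\in\mathbb R^N$ is fixed, $\sigma>0$, and $\xi$ is a standard Gaussian vector.*

We set
$$\varepsilon=\sqrt\beta,\qquad \kappa=\frac{\alpha\|A\|^2}{\varepsilon},\qquad \nu=\frac\alpha\sigma\sum_i\|A_i\|_F .$$

The *grid case* is isotropic TV on $\Omega=\{1,\dots,n\}^d$. Here $N=m=n^d$, $q=d$, and
$$A_i^Tu=\big(u(i+e_a)-u(i)\big)_{a=1}^d,$$
where differences that leave $\Omega$ are set to zero. Then $\|A\|^2\le4d$ and $\|A_i\|_F^2\le2d$. In [3] the differences are divided by the mesh size $h$, so the parameters $(\alpha,\beta)$ of that paper become $(\alpha/h,\beta h^2)$ here. Anisotropic TV has $q=1$ and one term for each edge of the grid.

At the minimizer we use the notation
$$g_i=A_i^Tu^*,\qquad w_i=|g_i|_\beta,\qquad p_i=g_i/w_i,$$
so that $1-|p_i|^2=\varepsilon^2/w_i^2$. The optimality condition is
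$$u^*+\alpha\sum_iA_ip_i=z. \tag{2.3}$$
In the grid case each pixel belongs to at most $2d$ edges, and therefore
$$\|u^*-z\|_\infty\le2d\alpha. \tag{2.4}$$
Writing $H=F''(u^*)$ and $C=C(u^*)$, we have $H=I+\sum_iH_i$ and $C=H+R$, where $R=\sum_iR_i$ and
$$H_i=\frac\alpha{w_i}A_i(I-p_ip_i^T)A_i^T\succeq0,\qquad R_i=\frac\alpha{w_i}(A_ip_i)(A_ip_i)^T\succeq0 .$$
By the implicit function theorem, $u^*$ is a smooth function of $z$ with Jacobian $H^{-1}\preceq I$.

## 3. The convergence factor

The number $\Lambda$ is the largest eigenvalue of $C^{-1}R$. We first record that it is the exact rate, so that lower bounds for $\Lambda$ are lower bounds for the algorithm. The argument is the classical linearization at a fixed point [14], and we claim no novelty for it.

**LEMMA 3.1.**

1. *For every $u_0$ such that the iteration does not terminate,*
$$\limsup_k|u_k-u^*|^{1/k}\le\Lambda,\qquad \limsup_k\frac{F(u_{k+1})-F(u^*)}{F(u_k)-F(u^*)}\le\Lambda^2 .$$
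2. *If $\Lambda>0$, then for almost every $u_0$ both limits exist and equality holds.*

*Proof.* Since $T(u)=u-C(u)^{-1}F'(u)$, we have $J:=T'(u^*)=C^{-1}R$. The matrix $HJ=H-HC^{-1}H$ is symmetric. Thus $J$ is self-adjoint for the norm $|v|_H=H[v]^{1/2}$, with spectrum in $[0,\Lambda]$. The errors $x_k=u_k-u^*$ satisfy
$$x_{k+1}=Jx_k+r_k,\quad r_k=O(|x_k|^2),\qquad F(u_k)-F(u^*)=\tfrac12|x_k|_H^2(1+o(1)).$$
This gives the first statement.

For the second, choose $\Lambda<\rho<\sqrt\Lambda$. On a small complex $H$-ball about $u^*$, the map $T$ is holomorphic and $|T(u)-u^*|_H\le\rho|u-u^*|_H$. For $u_0$ in this ball, $r_j=O(\rho^{2j}|x_0|^2)$ and
$$\Lambda^{-k}x_k=(J/\Lambda)^kx_0+\sum_{j<k}\Lambda^{-j-1}(J/\Lambda)^{k-1-j}r_j .$$
The powers $(J/\Lambda)^k$ tend to the spectral projector $P\ne0$ of the eigenvalue $\Lambda$. Hence $\Lambda^{-k}x_k$ converges uniformly to a holomorphic function $\Psi(u_0)=Px_0+O(|x_0|^2)$.

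By global convergence and the identity $\Psi=\Lambda^{-k}\Psi\circ T^k$, the limit $\Psi$ exists and is real analytic on all of $\mathbb R^N$. It is not identically zero, so it vanishes only on a null set. Where $\Psi(u_0)\neq0$, both limits have the stated values. □

Let $K_1\ge\dots\ge K_N\ge0$ be the eigenvalues of $H^{-1}R$. Then
$$K=K_1=\frac\Lambda{1-\Lambda},\qquad K\le\frac1{\log(1/\Lambda)}\le K+1 .$$
Asymptotically, reducing the error by a factor $e$ therefore takes between $K$ and $K+1$ iterations.

We estimate $K$ through the numbers
$$M_i=\operatorname{tr}(H^{-1}R_i)=\frac\alpha{w_i}H^{-1}[A_ip_i]=\max_{v\ne0}\frac{R_i[v]}{H[v]}\le K. \tag{3.1}$$
The last equality holds because $R_i$ has rank at most one. Only the terms with $w_i$ of intermediate size matter.

**LEMMA 3.2.** *For $t>0$ let $\Delta_t=\{w:\varepsilon\sqrt t<w<\varepsilon\kappa/t\}$. Then, for every $z$,*
$$\sum_j(K_j-t)_+\le\sum_{i:\,w_i\in\Delta_t}M_i .$$

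*Proof.* For all $i$ and $v$,
$$R_i[v]\le\frac\alpha{w_i}|A_i^Tv|^2,\qquad H_i[v]\ge\frac{\alpha\varepsilon^2}{w_i^3}|A_i^Tv|^2 .$$
Thus $R_i\preceq tH_i$ when $w_i\le\varepsilon\sqrt t$. The sum of the $R_i$ with $w_i\ge\varepsilon\kappa/t=\alpha\|A\|^2/t$ is at most $tI$. Therefore $R\preceq tH+R'$, where $R'=\sum_{w_i\in\Delta_t}R_i$.

By the min-max principle, $K_j-t$ is at most the $j$th eigenvalue of $H^{-1}R'$. These eigenvalues are nonnegative and add up to $\sum_{w_i\in\Delta_t}M_i$. □

## 4. Linear convergence analysis for noisy data

We use two Gaussian identities. Let $V:\mathbb R^N\to\mathbb R^N$ be a bounded $C^1$ function of $z$ with bounded Jacobian $V'$, and put $W=\sigma^{-1}\xi^TV-\operatorname{div}V$. Then (see [17], [2])
$$\mathbb EW=0,\qquad \mathbb EW^2=\sigma^{-2}\,\mathbb E|V|^2+\mathbb E\operatorname{tr}(V'V'). \tag{4.1}$$

The next lemma says that each dyadic range of values of $w_i$ contributes a bounded amount to the mean of $M_i$, whatever the other pixels do.

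**LEMMA 4.1.** *For every $i$ and every Borel set $\Delta\subset(0,\infty)$,*
$$\mathbb E\big[M_i\mathbf 1_\Delta(w_i)\big]\le\frac{\alpha\|A_i\|_F}\sigma\int_\Delta\frac{dw}w .$$

*Proof.* Let $\chi\ge0$ be continuous with compact support in $(0,\infty)$, and set
$$\theta(w)=\int_0^w\chi(s)\frac{ds}s,\qquad V(z)=\alpha\,\theta(w_i)A_ip_i .$$
Since $\partial u^*/\partial z=H^{-1}$, the gradient of $w_i$ with respect to $z$ is $H^{-1}A_ip_i$, and the Jacobian of $\alpha A_ip_i$ is $H_iH^{-1}$. Hence $V$ and $V'$ are bounded, and
$$\operatorname{div}V=\chi(w_i)M_i+\theta(w_i)\operatorname{tr}(H_iH^{-1})\ge\chi(w_i)M_i .$$
By (4.1) and $|p_i|\le1$,
$$\mathbb E[\chi(w_i)M_i]\le\sigma^{-1}\mathbb E\,\xi^TV\le\frac\alpha\sigma\,\theta(\infty)\,\mathbb E|A_i^T\xi|\le\frac{\alpha\|A_i\|_F}\sigma\int_0^\infty\chi(w)\frac{dw}w .$$
Monotone convergence gives the claim for open sets, and outer regularity extends it to Borel sets. □

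**THEOREM 4.2.** *Under Hypothesis 2.1, for all $A,\bar u,\alpha,\beta$ and $t>0$:*

1. $\displaystyle\mathbb E\sum_j(K_j-t)_+\le\tfrac32\,\nu\log^+(\kappa^{2/3}/t)$.
2. $\displaystyle\mathbb P(K>t)\le\frac{3\nu}t\log^+(2\kappa^{2/3}/t)$.
3. $\displaystyle\mathbb EK\le2\nu\log(1+\kappa^{2/3}/\nu)$.

*Proof.* We have $\int_{\Delta_t}dw/w=\frac32\log^+(\kappa^{2/3}/t)$, so statement 1 follows from Lemmas 3.2 and 4.1. Statement 2 follows from statement 1 at $t/2$ and Markov's inequality.

For statement 3, put $x=\kappa^{2/3}/\nu$ and use $K\le t+(K-t)_+$. If $x\le3/2$, the choice $t=\kappa^{2/3}$ gives $\mathbb EK\le\nu x\le2\nu\log(1+x)$. If $x>3/2$, the choice $t=3\nu/2$ gives $\mathbb EK\le\frac32\nu\log(2ex/3)$, and $2ex/3\le2x\le(1+x)^{4/3}$. □

**Remark 4.3.** Theorem 4.2 also holds for the penalties $\alpha\sum_i\phi(|A_i^Tu|_\beta)$ of [3, Hypothesis 3.1], provided $\phi'\le1$. That hypothesis gives $\phi\in C^2$ and $0\le\phi''(w)\le\phi'(w)/w$. In this case $H_i$ and $R_i$ are replaced by
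$$\phi'(w_i)H_i+w_i\phi''(w_i)R_i\qquad\text{and}\qquad\big(\phi'(w_i)-w_i\phi''(w_i)\big)R_i .$$
The two matrix inequalities used in Lemma 3.2 remain true. In Lemma 4.1, the field $V=\alpha\theta(w_i)\phi'(w_i)A_ip_i$ again satisfies $\operatorname{div}V\ge\chi(w_i)M_i$.

A fidelity term $\frac12|Bu-z|^2$ with an invertible blur $B$ is covered as well: taking $Bu$ as the unknown replaces $A_i$ by $B^{-T}A_i$.

## 5. Bounds independent of $\beta$

The logarithm in Theorem 4.2 counts the scales between $\varepsilon$ and $\varepsilon\kappa$. We now show that the scales far from both ends are unlikely to be occupied at all. Define the *depth* of $w>0$ by
$$\delta(w)=\min\{\log(w/\varepsilon),\ \log(\varepsilon\kappa/w)\}.$$
It is a 1-Lipschitz function of $\log w$, and the set $\{a\le\delta\le a'\}$ has measure at most $2(a'-a)$ for $dw/w$.

Let $b\ge1$ be such that, for every $u$ and every nonempty $S\subset\{1,\dots,m\}$, some $v$ satisfies
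$$A_i^Tv=A_i^Tu\quad(i\in S),\qquad \|A\|\,|v|\le b\max_{i\in S}|A_i^Tu| . \tag{5.1}$$
Such a $b$ exists, since we can take the solution of least norm and there are finitely many sets $S$.

For isotropic or anisotropic TV on the grid one can take $b=2\sqrt d\,N^{3/2}$. Indeed, consider the graph on $\Omega$ formed by the edges occurring in the terms $i\in S$, and subtract from $u$ one of its values on each connected component. The result satisfies $\|v\|_\infty\le N\max_{i\in S}|A_i^Tu|$.

Put $D=4b^2+2m$. Let $m_*=1$ if $q=1$, and $m_*=m$ otherwise.

**LEMMA 5.1.** *If $\delta(w_j)\ge L\ge2$, there is an index $l$ such that*
$$0\le\log(w_l/w_j)\le L/2,\qquad M_l\ge D^{-1}e^{L/(2m_*)} .$$

*Proof.* Let $\Gamma=e^{L/(2m_*)}$. If $q=1$, take $l=j$. Otherwise start with $l=j$ and, as long as some $w_i$ lies in $(w_l,\Gamma w_l)$, replace $l$ by $i$. This stops after at most $m-1$ steps.

In both cases $s=w_l$ satisfies $0\le\log(s/w_j)\le L/2$. So $\delta(s)\ge L/2$, and
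$$\frac\varepsilon s\le e^{-L/2}\le\frac1\Gamma,\qquad \frac s{\alpha\|A\|^2}\le\frac1\Gamma .$$
Apply (5.1) to $u^*$ and $S=\{i:w_i\le s\}$, so that $\|A\||v|\le bs$. We bound the three parts of $H[v]$.

- The identity contributes $|v|^2\le b^2s^2/\|A\|^2\le\alpha sb^2/\Gamma$.
- For $i\in S$ we have $A_i^Tv=g_i$, so $H_i[v]=\alpha\varepsilon^2|g_i|^2/w_i^3\le\alpha\varepsilon\le\alpha s/\Gamma$.
- For $i\notin S$ we have $H_i[v]\le\alpha|A_i^Tv|^2/(\Gamma s)$. If $q>1$, this holds because $w_i\ge\Gamma s$. If $q=1$, it holds because $H_i[v]=\alpha\varepsilon^2|A_i^Tv|^2/w_i^3$ and $w_i>s$. These terms add up to at most $\alpha sb^2/\Gamma$.

Hence $H[v]\le\alpha s(2b^2+m)/\Gamma$. On the other hand, $R_l[v]=\alpha s(1-\varepsilon^2/s^2)^2\ge\alpha s/2$. The claim follows from (3.1). □

**THEOREM 5.2.** *Under Hypothesis 2.1, for all $A,\bar u,\alpha,\beta$ and $t\ge4$,*
$$\mathbb P(K>t)\le\frac{40\,m_*\nu\log(Dt)}t .$$

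*Proof.* We estimate $\mathbb P(K>2t)$ for $t\ge2$. Let $\lambda=\log(Dt)$, which exceeds 2 because $D\ge6$, and let $L_0=2m_*\lambda$.

Suppose that some $w_j$ has depth in $[L,2L]$, where $L\ge L_0$. By Lemma 5.1,
$$\sum_iM_i\,\mathbf 1\{L/2\le\delta(w_i)\le5L/2\}\ge D^{-1}e^{L/(2m_*)} .$$
By Lemma 4.1 the left side has mean at most $4L\nu$. This event therefore has probability at most $4\nu DLe^{-L/(2m_*)}$. Summing over $L=2^kL_0$ gives
$$\mathbb P\big(\max_j\delta(w_j)\ge L_0\big)\le4\nu DL_0\sum_{k\ge0}2^ke^{-2^k\lambda}\le8\nu DL_0e^{-\lambda}=\frac{8\nu L_0}t .$$

Points of $\Delta_t$ have positive depth. So if all depths are less than $L_0$, Lemma 3.2 gives
$$K-t\le\sum_iM_i\,\mathbf 1\{0<\delta(w_i)<L_0\}.$$
The right side has mean at most $2L_0\nu$. Altogether $\mathbb P(K>2t)\le10\nu L_0/t$, and replacing $t$ by $t/2$ finishes the proof. □

For fixed $d$ and $\alpha/\sigma$, this is $O(N^2\log(Nt)/t)$ for isotropic TV and $O(N\log(Nt)/t)$ for anisotropic TV. For signals the logarithm can be removed.

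**THEOREM 5.3.** *In the grid case with $d=1$, under Hypothesis 2.1, $\mathbb P(K>t)\le c_0N/t$ for all $\bar u$, $\beta$ and $t\ge1$. The constant $c_0$ depends only on $\alpha/\sigma$.*

*Proof.* By Lemma 3.2 it suffices to show that $\mathbb P(w_i\in\Delta_t)\le c_0/t$ for each $i$. Since $w_N=\varepsilon\notin\Delta_t$, we may assume $i<N$.

Let $k$ be the first index with $i+2\le k<N$ and $|z(k+1)-z(k)|\ge5\alpha$, and let $k=N$ if there is none. Put $\ell=k-i$. The differences at $i+2,i+4,\dots$ are independent Gaussian variables. Whatever their means, each has modulus at least $5\alpha$ with probability at least $\pi_0=\mathbb P(\sqrt2\sigma|\xi_1|\ge5\alpha)$. Hence $\mathbb E\ell\le2/\pi_0$.

Let $v$ be the indicator of $\{i+1,\dots,k\}$. If $k<N$, then $w_k\ge\alpha$ by (2.4). Thus in all cases
$$A_i^Tv=1,\qquad H[v]\le\ell+1+\alpha\varepsilon^2/w_i^3 .$$
Write $z=z'+yA_i$ with $z'\perp A_i$. The variable $y$ is independent of $z'$ and has density at most $1/\sigma$, while $\ell$ depends only on $z'$.

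For fixed $z'$, the Cauchy–Schwarz inequality gives $dg_i/dy=H^{-1}[A_i]\ge1/H[v]$. Since $dp_i/dg_i=\varepsilon^2/w_i^3$,
$$\frac d{dy}\big((\ell+1)g_i+\alpha p_i\big)\ge1 .$$
As $g_i$ increases with $y$, the set of $y$ with $w_i\in\Delta_t$ consists of at most two intervals. On each of them $g_i$ has constant sign, $|g_i|<4\alpha/t$ and $1-1/t<|p_i|<1$. Each interval therefore has length at most $(4\ell+5)\alpha/t$. It follows that
$$\mathbb P(w_i\in\Delta_t)\le\frac{2\alpha(8/\pi_0+5)}{\sigma t}. \qquad\square$$

## 6. Lower bound and the exact order

Throughout this section we consider the grid case under Hypothesis 2.1, with
$$n\ge4,\qquad\|\bar u\|_\infty\le U,\qquad0<\beta\le\alpha^2,\qquad\tau=(\alpha^2/\beta)^{1/3}. \tag{6.1}$$
The positive constants $c,c'$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$, $\sigma/\alpha$ and $U/\alpha$.

A single pixel with a gradient of size $\alpha/t$, surrounded by pixels with large gradients, forces $K\gtrsim t$ when $1\le t\le\tau$. These events are dependent, because $u^*$ is a nonlocal function of $z$. We handle this by using (4.1) to compare a weighted count of such pixels with a sum of independent variables.

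**LEMMA 6.1.** *For $1\le t\le\tau$,*
$$\mathbb P(K\ge ct)\ge\frac N{N+c't}.$$

*Proof.* Dividing $u,z,\varepsilon,\sigma$ and $U$ by $\alpha$, we may assume $\alpha=1$. Put $s=1/t$, so that $\varepsilon^2\le s^3$ and $\varepsilon\le s\le1$.

Choose $\lfloor n/4\rfloor^d\ge8^{-d}N$ *sites* $i$ whose cubes $Q_i=i+\{-1,0,1,2\}^d$ are disjoint and contained in $\Omega$. Let
$$B_j=\{j,j+e_1,\dots,j+e_d\},\qquad \mathcal N_i=\{j\ne i:B_j\cap B_i\ne\emptyset\}.$$
Then $B_j\subset Q_i$ for $j\in\mathcal N_i$. For each site define the event
$$\mathcal E_i=\{s\le|g_i|\le2s,\ \text{ and }|g_j|\ge1\text{ for all }j\in\mathcal N_i\}.$$

*Step 1. The event $\mathcal E_i$ forces slow convergence.* On $\mathcal E_i$ we have $s\le w_i\le3s$ and $|p_i|^2\ge1/2$. Let $v$ be the unit vector supported on $B_i\setminus\{i\}$ with $A_i^Tv=g_i/|g_i|$. Then
$$R_i[v]=\frac{|p_i|^2}{w_i}\ge\frac1{6s},\qquad H[v]\le1+\frac{\varepsilon^2}{w_i^3}+\sum_{j\in\mathcal N_i}|A_j^Tv|^2\le2+4d .$$
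So $K\ge M_i\ge ct$ on $\mathcal E_i$, with $c=1/(12+24d)$. Lemma 4.1 with $\Delta=[s,3s]$ then gives
$$\mathbb P(\mathcal E_i)\lesssim s. \tag{6.2}$$
It remains to bound $\mathbb P(\bigcup_i\mathcal E_i)$ from below.

*Step 2. A local pattern of data.* Fix a site $i$, and let $\omega$ be the indicator of $Q_i\setminus B_i$. For $j\in\mathcal N_i$ the function $\omega$ is not constant on $B_j$, so $\hat p_j=A_j^T\omega/|A_j^T\omega|$ is defined. For a large number $Z$, define $\zeta$ on $Q_i$ by
$$\zeta=Z\ \text{ on }Q_i\setminus B_i,\qquad \zeta=\sum_{j\in\mathcal N_i}A_j\hat p_j\ \text{ on }B_i .$$
Let $i'=i+e_1$ and $y_i=z(i')-\zeta(i')$. For $0<\eta\le1/4$, consider data such that
$$-\eta\le y_i\le d+5,\qquad|z-\zeta|\le\eta\ \text{ on }Q_i\setminus\{i'\}, \tag{6.3}$$
with arbitrary values outside $Q_i$.

In the following estimates the constants depend only on $d$. By (2.4), $u^*=Z\omega+O(1)$ on $Q_i$. Hence $g_j=ZA_j^T\omega+O(1)$ and $p_j=\hat p_j+O(1/Z)$ for $j\in\mathcal N_i$. On $B_i$, equation (2.3) becomes $u^*+A_ip_i=z-\zeta+O(1/Z)$. We apply $A_i^T$, and then fix $\eta$ small and $Z$ large, depending only on $d$. With this choice, (6.3) implies
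$$|g_j|\ge1\quad(j\in\mathcal N_i),\qquad|g_i+A_i^TA_ip_i-y_ie_1|\le\tfrac14 . \tag{6.4}$$

The eigenvalues of $A_i^TA_i$ lie in $[1,d+1]$. If $y_i\le0$, then $|g_i+A_i^TA_ip_i|\le1/2$. Taking the scalar product with $p_i$ gives $|p_i|\le1/2$, and so $|g_i|<\varepsilon$. If $y_i\ge d+4$, then (6.4) gives $|g_i|>2$. Thus, under (6.3),
$$|g_i|<s\ \text{ if }y_i\le0,\qquad|g_i|>2s\ \text{ if }y_i\ge d+4. \tag{6.5}$$

*Step 3. Comparison with an independent sum.* Fix three smooth functions with values in $[0,1]$, depending only on $d$:

- $\psi$ is supported in $[-\eta,d+5]$ and equals 1 on $[0,d+4]$;
- $\Theta$ equals 0 on $[0,1]$ and 1 on $[2,\infty)$;
- $a$ is a nonzero function of $4^d-1$ variables, supported where all of them lie in $[-\eta,\eta]$.

Let $a_i$ be the value of $a$ at the restriction of $z-\zeta$ to $Q_i\setminus\{i'\}$. Let $\gamma_i$ be the Gaussian density of $z(i')$, evaluated at $z(i')$. Define the vector field $V(z)$ whose component at the pixel $i'$ is
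$$f_i=\frac{a_i\,\psi(y_i)}{\gamma_i}\,\Theta(|g_i|/s)$$
for each site $i$, and whose other components vanish.

The factor $a_i\psi(y_i)/\gamma_i$ is supported in the set (6.3). Since $\|\bar u\|_\infty\le U$, this factor and its gradient are bounded by constants. The Jacobian of $g_i$ with respect to $z$ has norm at most $\|A_i\|$. Using (6.4), we obtain
$$|f_i|\lesssim1,\qquad|\nabla f_i|\lesssim1+s^{-1}\mathbf 1_{\mathcal E_i}.$$
Since $\operatorname{tr}(V'V')\le\sum_i|\nabla f_i|^2$, relations (4.1) and (6.2) show that $W=\sigma^{-1}\xi^TV-\operatorname{div}V$ satisfies
$$\mathbb EW=0,\qquad\mathbb EW^2\lesssim N/s. \tag{6.6}$$

Write $\partial_i=\partial/\partial z(i')$. Then $W=-\sum_i\gamma_i^{-1}\partial_i(\gamma_if_i)=Y-X$, where
$$Y=-\sum_i\frac{a_i\psi'(y_i)}{\gamma_i}\,\Theta(|g_i|/s),\qquad X=\sum_i\frac{a_i\psi(y_i)}{\gamma_i}\,\partial_i\big[\Theta(|g_i|/s)\big].$$
By (6.4), $X=0$ unless some $\mathcal E_i$ occurs.

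By (6.5), $\Theta(|g_i|/s)=\mathbf 1\{y_i>0\}$ wherever $a_i\psi'(y_i)\ne0$. The $i$th term of $Y$ therefore depends only on the values of $z$ in $Q_i$. These terms are independent and bounded, and the $i$th has mean
$$-\mathbb Ea_i\int_0^\infty\psi'(y)\,dy=\mathbb Ea_i\gtrsim1 .$$
Hence $\mathbb EY\gtrsim N$ and $\operatorname{Var}Y\lesssim N$. Together with (6.6), this gives $\mathbb EX\gtrsim N$ and $\operatorname{Var}X\lesssim Nt$. By the Cauchy–Schwarz inequality,
$$\mathbb P(K\ge ct)\ge\mathbb P(X\ne0)\ge\frac{(\mathbb EX)^2}{(\mathbb EX)^2+\operatorname{Var}X}\ge\frac N{N+c't}. \qquad\square$$

We can now state the main result.

**THEOREM 6.2.** *Consider isotropic TV denoising on the grid $\{1,\dots,n\}^d$, under Hypothesis 2.1 and (6.1). Then $K=\Lambda/(1-\Lambda)$ has the following properties, with constants depending only on $d$, $\sigma/\alpha$ and $U/\alpha$.*

1. *Uniformly in $N$ and $\beta$,*
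$$\mathbb EK\asymp N\log(1+\tau/N).$$
2. *For $1\le t\le\tau$ we have $\mathbb P(K\ge ct)\ge N/(N+c't)$. For $t\ge4$,*
$$\mathbb P(K>t)\lesssim\frac Nt\times\begin{cases}1,&d=1,\\ \min\{\log(1+\tau),\ N\log(Nt)\},&d\ge2.\end{cases}$$
3. *The limit $K_0=\lim_{\beta\to0}K\in[0,\infty]$ exists for every $z$, and it satisfies the bounds of statement 2 with $\tau=\infty$. In particular, $\lim_{\beta\to0}\Lambda<1$ almost surely, although $\mathbb EK_0=\infty$.*

*Proof.* We have $\nu\lesssim N$ and $\kappa^{2/3}\lesssim\tau$. The function $(\nu,x)\mapsto\nu\log(1+x/\nu)$ increases in both variables and is homogeneous of degree one. So the upper bound in statement 1 follows from Theorem 4.2. For the lower bound, Lemma 6.1 gives
$$\mathbb EK=c\int_0^\infty\mathbb P(K\ge ct)\,dt\ge c\int_0^\tau\frac{N\,dt}{N+c'\max\{1,t\}}\gtrsim\int_0^\tau\frac{N\,dt}{N+t}=N\log(1+\tau/N).$$

Statement 2 combines Lemma 6.1 with Theorems 4.2, 5.2 and 5.3, using $D\lesssim N^3$.

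For fixed $z$, the graph of $\beta\mapsto\Lambda$ is semialgebraic, by (2.3) and the Tarski–Seidenberg theorem. A semialgebraic function on $(0,\infty)$ is monotone on some interval $(0,\beta_0)$ [7, Chapter 3], so $K_0$ exists. Along a sequence $\beta\to0$, Fatou's lemma gives
$$\mathbb P(K_0>t)\le\liminf\mathbb P(K>t),\qquad\mathbb P(K_0\ge ct)\ge\limsup\mathbb P(K\ge ct).$$
Both bounds therefore pass to the limit. The upper one tends to zero as $t\to\infty$, and the lower one is not integrable in $t$. □

## 7. Comparison with the numerical results

We report no new computations, but the results account for the main features of the experiments in [3, section 7].

- For a signal of length 64 and $\beta=10^{-16}$, Table 7.1 of [3] lists $\Lambda=0.9511467$ and an observed energy rate of $0.904$. Lemma 3.1 gives the rate $\Lambda^2=0.9046\ldots$
- The tabulated rates level off below 1 as $\beta\to0$. By Theorem 6.2 this happens almost surely, for images as well as for signals.
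- The limiting gap was seen to shrink for longer signals. For $d=1$ and fixed $\alpha,\sigma,U$, Theorem 6.2 shows that $N\lim_{\beta\to0}(1-\Lambda)$ is bounded away from $0$ and $\infty$ in probability, uniformly in $N$ and in the clean signal. In [3] the weight $\alpha$ was chosen from the data, so this comparison is qualitative.

Three questions remain open. For isotropic TV with $d\ge2$ the order of $\mathbb EK$ is exact, but the typical size of $K_0$ is only located between $N$ and $N^2\log N$. The upper bounds of Theorems 4.2 and 5.2 are explicit in $\alpha/\sigma$, but we have not shown that this dependence is optimal. Finally, $\Lambda$ governs the last phase of the iteration, and we have not estimated how long it takes to reach that phase.
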